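# Sharp Bandwidth Conditions for the Kernel Estimators of Analytical Nonlinear Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Analytical nonlinear shrinkage relies on kernel estimators of the limiting sample spectral density and of its Hilbert transform. Ledoit and Wolf proved these estimators uniformly consistent under sixteen moments and the bandwidth condition $nh_n^{5/2}\to\infty$. We find the exact condition for their class of kernels. The data are linear transformations of i.i.d. variables with a fixed law of finite variance, and the dimension is proportional to the sample size. The population eigenvalues stay in a compact subset of $(0,\infty)$ and have a limiting distribution, which need not be regular. Let $h_n\to0$. On any compact subset of $(0,\infty)$ containing an interval of positive density, each estimator is uniformly consistent if and only if $nh_n/\sqrt{\log n}\to\infty$. Necessity holds for every admissible law and spectrum. Consistency at all but a vanishing fraction of the sample eigenvalues in such a set requires only $nh_n\to\infty$. The main tool is a local Marčenko–Pastur law with Gaussian tails.

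KEY WORDS: Bandwidth, Hilbert transform, local Marčenko–Pastur law, nonlinear shrinkage, uniform consistency.

JEL CLASSIFICATION NOS: C13, C14.

## 1 Introduction

The analytical shrinkage formula of Ledoit and Wolf (2020) has one tuning parameter, the global bandwidth $h_n$. Its justification is their Theorem 4.1, which builds on Jing et al. (2010). That theorem gives uniform consistency of two kernel estimators when $nh_n^{5/2}\to\infty$ and the variates have sixteen moments. Four moments are conjectured to suffice.

Two lines of work bear on how far these conditions can be relaxed. The first allows a general population covariance matrix. The local law of Knowles and Yin (2017) reaches the scale $n^{-1+\varepsilon}$, assuming all moments and a regular limiting spectrum. Fan et al. (2026) and Ma and Misiakiewicz (2026) extend it to dependent coordinates, also on regular domains. Under regularity and moment assumptions, Lin and Pan (2024) and Robinson and Latimer (2025) obtain convergence rates for shrunk eigenvalues.

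The second line reaches finer scales or heavier tails in models without a population covariance matrix. Aggarwal (2019) treats the bulk of Wigner matrices with $2+\varepsilon$ moments, at the scale $(\log n)^{8\log\log n}/n$. Bourgade et al. (2022) prove a local law with Gaussian tails for $\beta$-ensembles. The scale $\sqrt{\log n}/n$ is that of the largest bulk gap of the Gaussian unitary ensemble (Ben Arous and Bourgade, 2013). None of these results gives the bandwidth threshold for the kernel estimators.

This paper determines that threshold for variates with finite variance and population spectra that converge and stay bounded away from zero and infinity. There are three contributions.

1. The condition $nh_n/\sqrt{\log n}\to\infty$ suffices for uniform consistency on compact subsets of $(0,\infty)$. Edges, cusps and gaps are included, and no moment beyond the second is used.
2. The same condition is necessary on any interval of positive density. This holds for each of the two estimators, for every law of the variates, and for every admissible spectrum.
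3. The weaker condition $nh_n\to\infty$ suffices at almost all sample eigenvalues in a compact subset of $(0,\infty)$, which is where the shrinkage formula is evaluated.

Our results concern consistency. They do not supersede the convergence rates available under stronger assumptions.

Several ideas in the proofs are borrowed.

- Conditioning on the positions of large entries follows Aggarwal (2019).
- Estimating a self-consistent equation by integration by parts follows Lee and Schnelli (2018), He et al. (2018) and Bourgade et al. (2022).
- The resolvent bound combines the Schur complement argument of Erdős et al. (2009) with the incompressible vectors of Rudelson and Vershynin (2008).
- The uniqueness argument resembles that of Biane (1997).
- The lower bound uses a smoothed maximum, as in Chatterjee (2005).

Sections 2 and 3 set out the framework. Section 4 states the results, and Section 5 concludes. All proofs are in the appendix.

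## 2 Finite Samples

Let $Y_n$ be an $n\times p$ data matrix with population covariance matrix $\Sigma_n$. Write the sample covariance matrix as $S_n:=Y_n'Y_n/n=\sum_{i=1}^p\lambda_iu_iu_i'$. A shrinkage function $d$ produces the estimator $d(S_n):=\sum_i d(\lambda_i)u_iu_i'$. The minimum variance loss of an estimator $\widehat\Sigma_n$ is
$$\mathcal L_n^{\rm MV}(\widehat\Sigma_n):=\frac{\mathsf{Tr}(\widehat\Sigma_n^{-1}\Sigma_n\widehat\Sigma_n^{-1})/p}{[\mathsf{Tr}(\widehat\Sigma_n^{-1})/p]^2}-\frac1{\mathsf{Tr}(\Sigma_n^{-1})/p}.$$

## 3 Large-Dimensional Asymptotics

### 3.1 Assumptions

**Assumption 3.1 (Dimension).** $p/n\to c\in(0,\infty)$.

**Assumption 3.2 (Population Covariance Matrix).** $\Sigma_n$ is nonrandom and symmetric, with eigenvalues in a fixed interval $[\underline T,\overline T]\subset(0,\infty)$. Their empirical distribution converges weakly to a law $H$.

**Assumption 3.3 (Data Generating Process).** $Y_n=X_n\sqrt{\Sigma_n}$, where the entries of $X_n$ are i.i.d. copies of a real variable $\xi$. The law of $\xi$ does not depend on $n$ and has mean zero and variance one.

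### 3.2 Random Matrix Theory

Let $m_n(z):=p^{-1}\sum_i(\lambda_i-z)^{-1}$ for $z\in\mathbb C^+$. We use two classical facts.

First, by Silverstein (1995), the empirical distribution of the $\lambda_i$ converges weakly, in probability, to a compactly supported law $F$. If $m_F$ is its Stieltjes transform, then $\underline m(z):=cm_F(z)-(1-c)/z$ satisfies
$$-\frac1{\underline m(z)}=z-c\int\frac{\tau\,dH(\tau)}{1+\tau\underline m(z)}.\tag{3.1}$$

Second, by Silverstein and Choi (1995), $m_F$ extends continuously to $\mathbb C^+\cup(0,\infty)$. We keep the same symbol for the extension and write
$$m_F(x)=\pi\mathcal H_f(x)+\mathrm i\pi f(x),\qquad x>0.$$
Here $f$ is the density of $F$, and $\mathcal H_f$ is its Hilbert transform, including the contribution of any atom at zero. Our convention is $\mathcal H_g(x):=\pi^{-1}PV\!\int g(t)(t-x)^{-1}dt$.

### 3.3 Oracle Shrinkage Formula

The oracle function of Ledoit and Péché (2011) is
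$$d^{\rm o}(x):=\frac{x}{|1-c-cx\,m_F(x)|^2},\qquad x>0.$$
It is finite, positive and continuous; see the proof of Lemma A.5.

## 4 Asymptotic Theory

### 4.1 Kernel Requirements

**Assumption 4.1 (Kernel).** $k$ is a continuous symmetric probability density supported in $[-R,R]$, and $\mathcal H_k$ exists and is continuous on $\mathbb R$.

This includes every kernel allowed by Ledoit and Wolf (2020), in particular the Epanechnikov kernel. Bounded variation is not needed.

### 4.2 Kernel Estimators

For a bandwidth $h=h_n<1/R$ and $x>0$, let
$$\widetilde f_n(x):=\frac1p\sum_{i=1}^p\frac1{\lambda_ih}k\Big(\frac{x-\lambda_i}{\lambda_ih}\Big),\qquad \mathcal H_{\widetilde f_n}(x):=\frac1p\sum_{i=1}^p\frac1{\lambda_ih}\mathcal H_k\Big(\frac{x-\lambda_i}{\lambda_ih}\Big).$$
A null eigenvalue contributes $0$ to the first sum and $-1/(\pi x)$ to the second. Put $\widetilde m_n:=\pi\mathcal H_{\widetilde f_n}+\mathrm i\pi\widetilde f_n$. The analytical shrinkage function $\widetilde d_n$ is obtained from $d^{\rm o}$ by substituting $p/n$ for $c$ and $\widetilde m_n$ for $m_F$.

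### 4.3 Uniform Consistency

**Theorem 4.1.** *Suppose that Assumptions 3.1–3.3 and 4.1 hold and that $h_n\to0$. Let $\mathcal I\subset(0,\infty)$ be compact.*

*(a) If $nh_n/\sqrt{\log n}\to\infty$, then in probability*
$$\sup_{x\in\mathcal I}|\widetilde f_n(x)-f(x)|\to0\qquad\text{and}\qquad\sup_{x\in\mathcal I}|\mathcal H_{\widetilde f_n}(x)-\mathcal H_f(x)|\to0.\tag{4.1}$$
*The convergence is uniform over bandwidths in $[h_n,h_n']$, for any $h_n'\ge h_n$ tending to zero.*

*(b) Suppose that $\mathcal I$ contains a nondegenerate interval on which $f>0$, and that $nh_n/\sqrt{\log n}$ is bounded along a subsequence. Then there is $\varepsilon>0$ such that, along this subsequence, both suprema in (4.1) exceed $\varepsilon$ with probability tending to one.*

**Remark 4.1.** When $c<1$, one may take $\mathcal I=\mathsf{Supp}(F)$. Then (4.1) is the conclusion of Theorem 4.1 of Ledoit and Wolf (2020), and each half of it is equivalent to $nh_n/\sqrt{\log n}\to\infty$. The four-moment conjecture therefore holds with two moments. Uniformity in the bandwidth covers data-driven choices. ■

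### 4.4 Consistency at the Sample Eigenvalues

**Theorem 4.2.** *Suppose that Assumptions 3.1–3.3 and 4.1 hold and that $h_n\to0$. Let $\mathcal I\subset(0,\infty)$ be a compact interval. If $nh_n\to\infty$, then in probability*
$$\frac1p\sum_{i:\,\lambda_i\in\mathcal I}\min\{1,|\widetilde m_n(\lambda_i)-m_F(\lambda_i)|\}\to0.\tag{4.2}$$
*Conversely, if $k(0)>0$ and $\max\mathsf{Supp}(F)$ is interior to $\mathcal I$, then (4.2) implies $nh_n\to\infty$.*

For the next statement, set $\widetilde d_n(0):=d^{\rm o}(0):=0$ and $1/\infty:=0$.

**Corollary 4.1.** *Suppose that Assumptions 3.1–3.3 and 4.1 hold with $c<1$, and that $h_n\to0$.*

*(a) If $nh_n\to\infty$, then for every fixed $\tau>0$, in probability,*
$$\mathcal L_n^{\rm MV}\big((\widetilde d_n\vee\tau)(S_n)\big)-\mathcal L_n^{\rm MV}\big((d^{\rm o}\vee\tau)(S_n)\big)\to0.$$

*(b) If $nh_n/\sqrt{\log n}\to\infty$, then $\widetilde d_n\to d^{\rm o}$ uniformly on compact subsets of $(0,\infty)$, in probability. If also $\mathbb E\xi^4<\infty$, then $\widetilde d_n(S_n)-d^{\rm o}(S_n)\to0$ in operator norm, in probability.*

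For small $\tau$, the floor in (a) does not alter $d^{\rm o}$ on $\mathsf{Supp}(F)$. It guards against the outlying eigenvalues that arise without a fourth moment.

### 4.5 Local Law

Both theorems rest on the following result.

**Theorem 4.3.** *Suppose that Assumptions 3.1–3.3 hold. Let $\mathcal I\subset(0,\infty)$ be compact and let $\varepsilon>0$. There are constants $\delta,C>0$ and events $\mathcal E_n$ with $\mathbb P(\mathcal E_n)\to1$ for which the following holds. For every $\beta>0$, every sequence $L_n\to\infty$ and all large $n$,*
$$\mathbb P\big(\{|m_n(z)-m_F(z)|>\varepsilon\}\cap\mathcal E_n\big)\le Ce^{-\delta(n\operatorname{Im}z)^2}+n^{-\beta}$$
*whenever $\operatorname{Re}z\in\mathcal I$ and $L_n/n\le\operatorname{Im}z\le1$.*

## 5 Conclusion

Under Assumptions 3.1–3.3 and 4.1, the kernel estimators have two bandwidth thresholds. Uniform consistency begins just above $\sqrt{\log n}/n$. Consistency at almost all sample eigenvalues holds just above $1/n$. Neither threshold depends on higher moments or on the regularity of the limiting spectrum. We have not treated uniformity near zero, nor the loss of the estimator without a floor when the fourth moment is infinite.

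## A Proofs

Throughout, $n$ is large and $C$ is a constant that may change from line to line. An event is *overwhelming* if its complement has probability $O(n^{-\beta})$ for every $\beta$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. We write $\langle Q\rangle:=\mathsf{Tr}(Q)/n$.

We use three standard inequalities.

- There is $t_0>0$ with $|\mathbb Ee^{\mathrm it\xi}|\le e^{-t^2/4}$ for $|t|\le t_0$.
- Esseen's inequality: for $Z$ in $\mathbb R^d$, $\mathbb P(\|Z\|\le t)\le C_dt^d\int_{\|\vartheta\|\le1/t}|\mathbb Ee^{\mathrm i\vartheta'Z}|d\vartheta$.
- The matrix Bernstein inequality (Tropp, 2012): if an $n\times p$ matrix $Z$ has independent centered entries, bounded by $b$ and of variance $O(1/n)$, then $\mathbb P(\|Z\|\ge t)\le(n+p)\exp\{-t^2/(C(1+bt))\}$.

### A.1 Stieltjes Transform and Linearization

Let $\bar\xi_n\to0$ and $v_n\to1$ be the mean and variance of $\xi$ conditional on $|\xi|\le n^{1/10}$. Put $W:=X_n/\sqrt{nv_n}$ and
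$$\mathbf W:=\begin{pmatrix}0&W'\\W&0\end{pmatrix},\qquad J:=\begin{pmatrix}J_1&0\\0&J_2\end{pmatrix}:=\begin{pmatrix}(v_n\Sigma_n)^{-1}&0\\0&I_n\end{pmatrix}.$$
Boldface always denotes this symmetrization. Let $P_1,P_2$ project onto the two blocks. A pair $(i,j)$ has $i$ in the first block and $j$ in the second, and labels an entry of $W$. We write $\partial_{ij}$ for the derivative in that entry and $\nabla$ for the gradient.

For $w=E+\mathrm i\eta$, with $E$ in a fixed interval $[a,b]\subset(0,\infty)$, define
$$G:=(\mathbf W-wJ)^{-1}=\sum_l\frac{\psi_l\psi_l'}{s_l-w},\qquad g_1:=\langle P_1G\rangle,\quad g_2:=\langle P_2G\rangle,\quad y:=\operatorname{Im}\langle JG\rangle,\quad L:=n\eta.$$
The $\psi_l$ are real $J$-orthonormal solutions of $\mathbf W\psi_l=s_lJ\psi_l$. The $s_l$ are the singular values of $Y_n/\sqrt n$, their negatives, and $|n-p|$ zeros. Thus $y=n^{-1}\sum_l\eta|s_l-w|^{-2}$, and
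$$\langle P_1JG\rangle=\frac pn\,w\,m_n(w^2)=g_2+\frac{n-p}{nw}.\tag{A.1}$$
The limit of $g_2$ for fixed $w$ is $g_\infty(w):=w\,\underline m(w^2)$.

We have $\operatorname{Im}G=\eta G^*JG$ and $\partial_{ij}G=-G\Delta_{ij}G$, where $\Delta_{ij}:=e_ie_j'+e_je_i'$. Hence, for $\|B\|\le C$,
$$\|G\|\le\frac C\eta,\qquad\|G\|_F^2\le\frac{Cny}\eta,\qquad\|Ge_l\|^2\le\frac{C|G_{ll}|}\eta,\qquad\|\nabla\langle BG\rangle\|\le\frac CL\sqrt{\frac{ny}\eta}.\tag{A.2}$$

Changing one entry of $W$, or deleting one row and one column, changes $G$ by a matrix of rank at most two and norm at most $C/\eta$. Therefore
$$\text{either operation changes }y\text{ by at most }C/L.\tag{A.3}$$

By (A.1), both $\operatorname{Im}\langle P_1JG\rangle$ and $\operatorname{Im}g_2$ equal $y/2+O(\eta)$. So there is a small constant $\eta_*$ such that, for $\eta\le\eta_*$,
$$y\ge\sqrt\eta/4\quad\Longrightarrow\quad\operatorname{Im}g_1\asymp\operatorname{Im}g_2\asymp y.\tag{A.4}$$

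Fix any sequence $\ell_n\to\infty$ with $\ell_n\le\log n$, and let
$$\mathcal D:=\{w:E\in[a,b],\ \ell_n/n\le\eta\le\eta_*\},\qquad\rho_n(\eta):=\max\{\ell_n/L,\ \log^{-6}n,\ \sqrt\eta\},\qquad\kappa:=\tfrac1{200}.$$

### A.2 Separation of the Large Entries

Call a pair $(i,j)$ *frozen* if the corresponding entry of $X_n$ exceeds $n^{1/10}$ in modulus. Let $\mathcal F$ be generated by the positions and values of the frozen entries. Write $W=A+\Xi$ with $A:=\mathbb E[W\mid\mathcal F]$.

Given $\mathcal F$, the frozen entries of $\Xi$ vanish. The others are independent and centered, have variance $1/n$, and are bounded by $3n^{-2/5}$. Moreover,
$$\mathbb E\langle\mathbf A^2\rangle\le C\big(\mathbb E\,\xi^2\mathbb 1_{\{|\xi|>n^{1/10}\}}+\bar\xi_n^2\big)\to0.\tag{A.5}$$
Derivatives are always taken with $A$ fixed. Define
$$\mathcal S:=g_2P_1+g_1P_2,\qquad M:=(\mathbf A-wJ-\mathcal S)^{-1},\qquad D_B:=\langle B(G-M)\rangle=-\langle BM(\mathbf\Xi+\mathcal S)G\rangle.$$
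Test matrices $B$ are $\mathcal F$-measurable with $\|B\|\le C$. We always have $\|M\|\le C/\eta$. In the situation of (A.4), we also have $\|M\|\le C/y$.

### A.3 Lemmas

**Lemma A.1.** *Let $\epsilon_n:=\log^{-7}n$. On an overwhelming event, the following holds for all $E\in[a,b]$. If a real unit vector $\psi=(\psi_{(1)},\psi_{(2)})$ satisfies $\|(\mathbf W-EJ)\psi\|\le\epsilon_n$, then each of its two blocks retains norm at least $\epsilon_n$ after any $\sqrt n$ or fewer coordinates are deleted. The same holds for every minor obtained by deleting a pair $(i,j)$.*

**Proof of Lemma A.1.** We use only that $J_1,J_2$ have spectra in a fixed compact subset of $(0,\infty)$. It therefore suffices to treat $\psi_{(1)}$ and the full matrix.

By the Chebyshev and Chernoff inequalities, on an overwhelming event at most $Cn/\log^2n$ entries of $W$ exceed $\log n$ in modulus. Replace these entries by zero. The resulting matrix has entries with mean $O(1/n)$. By the matrix Bernstein inequality, its norm is at most $\log^3n$ on an overwhelming event. We work on both events.

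Suppose that $\psi_{(1)}$ has norm below $\epsilon_n$ outside a set of at most $\sqrt n$ coordinates. Add to this set all columns containing an entry larger than $\log n$ in modulus, and call the result $I$. Then $|I|\le Cn/\log^2n$, and the column submatrix $W_{I^c}$ has norm at most $\log^3n$.

Comparing $\psi_{(2)}'W\psi_{(1)}$ with $\psi_{(1)}'W'\psi_{(2)}$ gives $\psi_{(1)}'J_1\psi_{(1)}-\psi_{(2)}'J_2\psi_{(2)}=O(\epsilon_n)$. Hence $\|\psi_{(2)}\|\asymp1$. Let $\bar\psi$ be $\psi_{(1)}$ with its coordinates outside $I$ set to zero. The vector $u:=E^{-1}J_2^{-1}W\bar\psi$ is within $C\epsilon_n\log^3n$ of $\psi_{(2)}$, so
$$W_{I^c}'u=E\,(J_1\bar\psi)_{I^c}+O(\epsilon_n\log^6n).$$
After rescaling, we have a unit vector $u$ and a bounded vector $u^*$ with $\|W_{I^c}'u-u^*\|=o(1)$. They lie in two subspaces of dimension at most $|I|$ that depend only on $I$ and $W_I$. We may replace them by points of $1/n$-nets.

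Now fix $I$, condition on $W_I$, and fix the two net points. The coordinates of $\sqrt{nv_n}\,W_{I^c}'u$ are independent, and their characteristic functions have modulus at most $e^{-t_0^2/4}$ at $t_0$. So each coordinate is farther than $1/C$ from any prescribed number with probability at least $1/C$. Chernoff's inequality gives $\mathbb P(\|W_{I^c}'u-u^*\|\le1/C)\le e^{-n/C}$. There are only $e^{Cn/\log n}$ choices of $I$ and net points, so a union bound completes the proof. ■

For a given pair $(i,j)$, let $T:=\{i,j\}$. A superscript $t$ indicates that $t\in\mathbb R$ has been added to entry $(i,j)$.

**Lemma A.2.** *There is an overwhelming event $\Omega$ on which the following hold for all $w\in\mathcal D$.*

*(i) If $y\ge\rho_n(\eta)/4$, then $\|G^t_{TT}\|\le n^\kappa$ for all pairs $(i,j)$ and all $t$.*

*(ii) $\|G\|_1\le n^{1+2\kappa}$.*

*(iii) Every row and column of $W$ has at most $Cn^{4/5}$ frozen entries.*

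**Proof of Lemma A.2.** Part (iii) follows from Chernoff's inequality.

For (i), note that $G^t$ is $Cn^2$-Lipschitz in $w$, uniformly in $t$. By a net argument, it suffices to fix $w$ and $T$, to assume $y\ge\rho_n(\eta)/8$, and to prove the bound $n^\kappa/2$. By (A.2) we may assume $\eta\le n^{-\kappa/2}$.

Mark the minor without $T$ by a circle. Let $b_i,b_j$ be columns $i,j$ of $\mathbf W-wJ$ with the coordinates in $T$ removed. They are independent of each other and of the minor, and they do not involve $t$.

Fix an integer $r\ge3$. List the $s_l^\circ$ within $\epsilon_n^2$ of $E$ by increasing distance from $E$. Split them into consecutive groups of size $r$, discarding an incomplete last group. For a group, let $V$ be the matrix with columns $\psi_l^\circ$. We claim that, with probability $1-O(n^{-\beta})$ if $r=r(\beta)$ is large, every group satisfies
$$\|V'(\alpha_ib_i+\alpha_jb_j)\|^2\ge n^{-1-\kappa/2}\max\{|\alpha_i|,|\alpha_j|\}^2\quad\text{for all }\alpha_i,\alpha_j\in\mathbb C.\tag{A.6}$$

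Condition on $b_j$ and on a minor for which Lemma A.1 holds. Choose a subspace of $\mathbb R^r$, of dimension $r-2$, orthogonal to the real and imaginary parts of $V'b_j$. Let $Z$ be the projection of $\sqrt n\,V'\operatorname{Re}b_i$ onto it. The left side of (A.6) is at least $|\alpha_i|^2\|Z\|^2/n$.

For nonzero $\vartheta$ in this subspace, $\|V\vartheta\|\asymp\|\vartheta\|$, and Lemma A.1 applies to the normalization of $V\vartheta$. If $\|\vartheta\|\le n^{\kappa/4}$, fewer than $\sqrt n$ coordinates of $V\vartheta$ exceed $t_0/2$ in modulus. Hence $|\mathbb Ee^{\mathrm i\vartheta'Z}|\le\exp(-\epsilon_n^2\|\vartheta\|^2/C)$. Esseen's inequality gives
$$\mathbb P(\|Z\|\le n^{-\kappa/4})\le C_r(n^{-\kappa/4}/\epsilon_n)^{r-2}.$$
Exchanging $i$ and $j$ and taking a union bound over the groups proves (A.6).

Let $e$ be a complex unit vector supported on $T$, and put $\phi:=G^te$. Then $\phi_{T^c}=-G^\circ(\phi_ib_i+\phi_jb_j)$, and
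$$\|\phi_T\|\ge\operatorname{Im}(e^*\phi)=\eta\,\phi^*J\phi\ge\frac\eta C\sum_l\frac{|\psi_l^{\circ\prime}(\phi_ib_i+\phi_jb_j)|^2}{|s_l^\circ-w|^2}.$$
Within a group, each weight $|s_l^\circ-w|^{-2}$ is at least as large as every weight in the next group. Thus (A.6) gives
$$\|\phi_T\|\ge\frac{n^{-\kappa/2}}{Cr}\|\phi_T\|^2\Big(y^\circ-\frac rL-C\eta\epsilon_n^{-4}\Big).$$
By (A.3) and $yL\ge\ell_n/8$, the bracket is at least $y/2\ge\log^{-6}n/16$. Hence $\|\phi_T\|\le n^\kappa/2$, which proves (i).

For (ii), part (i) implies $y\le Cn^\kappa$ throughout $\mathcal D$. A dyadic decomposition gives
$$\|G\|_1\le C\sum_l|s_l-w|^{-1}\le Cn\Big(1+\sum_{q\ge0:\,2^q\eta\le\eta_*}y(E+\mathrm i2^q\eta)\Big)\le n^{1+2\kappa}.\ ■$$

By (A.2), in the situation of Lemma A.2(i) we also have, for all $t$,
$$|\partial_{ij}\langle BG^t\rangle|\le Cn^\kappa,\qquad|\partial_{ij}^2\langle BG^t\rangle|\le Cn^{2\kappa}.\tag{A.7}$$

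For a matrix $Q$ and a function $\Phi$ of $\Xi$, define
$$\Gamma_Q(\Phi):=-\frac1{n^2}\sum_{(i,j)}\big[(GQ)_{ij}+(GQ)_{ji}\big]\partial_{ij}\Phi.$$
For test matrices $B,\widetilde B$, the Cauchy–Schwarz inequality and (A.2) give
$$|\Gamma_{BM}(\langle\widetilde BG\rangle)|\le C/L^2\qquad\text{when }y\ge\sqrt\eta/4.\tag{A.8}$$

**Lemma A.3.** *Let $w\in\mathcal D$ and $\rho_n(\eta)\le\theta\le1$. Let $\Phi$ be a $C^2$ function of $\Xi$, possibly depending on $\mathcal F$, that vanishes where $y<\theta$. Suppose that $\Phi$, $\partial_{ij}\Phi$ and $\partial_{ij}^2\Phi$ are bounded by $n^C$ everywhere. Suppose also that, on $\Omega$, they are bounded by a random variable $\Psi$ at every shift $|t|\le6n^{-2/5}$ of any entry $(i,j)$. Then, for every $\beta$,*
$$\mathbb E[D_B\Phi]=\mathbb E\,\Gamma_{BM}(\Phi)+O\big(L^{-1}\mathbb E|\Phi|+n^{-1/20}\,\mathbb E\Psi+n^{-\beta}\big).$$

**Proof of Lemma A.3.** Put $V:=GBM$ and $f_{ij}:=(V_{ij}+V_{ji})\Phi$. Then
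$$D_B\Phi=-\frac1n\sum_{(i,j)}\Xi_{ij}f_{ij}-\langle\mathcal SV\rangle\Phi.$$
For an entry that is not frozen, Taylor's formula gives
$$\big|\mathbb E[\Xi_{ij}f_{ij}\mid\mathcal F]-n^{-1}\mathbb E[\partial_{ij}f_{ij}\mid\mathcal F]\big|\le Cn^{-7/5}\,\mathbb E\Big[\sup_{|t|\le6n^{-2/5}}|\partial_{ij}^2f_{ij}^t|\,\Big|\,\mathcal F\Big].$$
For a frozen entry, we add and subtract $n^{-1}\partial_{ij}f_{ij}$.

*The errors.* All terms are polynomially bounded, so the complement of $\Omega$ contributes $O(n^{-\beta})$. Work on $\Omega$. By (A.3), either $f_{ij}^t$ vanishes for all $t$, or $y^t\ge\theta/2$ for all $t$. In the second case $\|M^t\|\le C/\theta$, and Lemma A.2(i) and (A.7) apply.

Let $\mathcal Q$ consist of the matrices $BM$, $BMP_\nu M$ and $BMP_\nu MP_{\nu'}M$, for $\nu,\nu'\in\{1,2\}$. Their norms are at most $C\log^{18}n$. Set
$$N_{ij}:=\sum_{Q\in\mathcal Q}\sum_{l,l'\in T}|(GQ)_{ll'}|.$$
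Since $\partial_{ij}M=M(\partial_{ij}\mathcal S)M$, the first two derivatives of $f_{ij}^t$ are finite sums of entries $(G^tQ^t)_{ll'}$ with $l,l'\in T$. The coefficients are $O(n^{2\kappa}\Psi)$.

The identity $G^t=G-tG^t\Delta_{ij}G$ shows that rows $i,j$ of $G^t$ are bounded combinations of rows $i,j$ of $G$. Also, $\|Ge_l\|\le Cn^{(1+\kappa)/2}$ for $l\in T$, and $\|Q^t-Q\|\le Cn^{-2/5+\kappa}\theta^{-4}$. Hence
$$|\partial_{ij}f_{ij}|\le Cn^{2\kappa}\Psi N_{ij},\qquad|\partial_{ij}^2f_{ij}^t|\le Cn^{2\kappa}\Psi\,(N_{ij}+n^{1/10+2\kappa}).$$
Lemma A.2(ii) and (A.2) give $\sum_l|(GQ)_{ll}|\le n^{1+3\kappa}$ and $\|GQ\|_F\le n^{1+\kappa}$. Together with Lemma A.2(iii), these yield
$$n^{-2}\sum_{(i,j)}N_{ij}\le Cn^{3\kappa},\qquad n^{-2}\sum_{\text{frozen}}N_{ij}\le Cn^{-1/10+\kappa}.$$
The total error is therefore $O(n^{-1/20}\mathbb E\Psi+n^{-\beta})$.

*The main term.* It remains to evaluate $-n^{-2}\sum\partial_{ij}f_{ij}-\langle\mathcal SV\rangle\Phi$. Differentiating $\Phi$ gives $\Gamma_{BM}(\Phi)$. Differentiating $G$ gives
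$$\frac\Phi{n^2}\sum_{(i,j)}\big[G_{ii}V_{jj}+G_{jj}V_{ii}+G_{ij}(V_{ij}+V_{ji})\big].$$
The first two terms in the bracket cancel $-\langle\mathcal SV\rangle\Phi$ exactly. The last contributes at most $Cn^{-2}\|G\|_F^2\|M\|\,|\Phi|\le C|\Phi|/L$. Finally, by (A.2), differentiating $M$ contributes at most $C|\Phi|/(yL^2)\le C|\Phi|/L$. ■

**Lemma A.4.** *There is a constant $C_1$ such that, for every $\beta$, all large $n$, all $w\in\mathcal D$ and all $\rho_n(\eta)\le\rho\le\theta\le1$,*
$$\mathbb P\big(y\ge2\theta,\ |D_B|\ge C_1\rho/\theta\big)\le8\exp\big(-\min\{\rho^2L^2,\beta\log n\}\big).$$

**Proof of Lemma A.4.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For a large constant $C_2$, put
$$\sigma:=C_2\rho/\theta,\qquad U:=\chi(y/\theta)\,\chi(\operatorname{Re}D_B/\sigma),\qquad q:=\big\lceil2\min\{\rho^2L^2,\beta\log n\}\big\rceil.$$
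The numbers $1/\theta$, $1/\sigma$ and $q$ are bounded by powers of $\log n$. By (A.3) and (A.7), on $\Omega$ an admissible shift changes $U$ by at most $n^{-1/4}$. Thus Lemma A.3 applies to $\Phi=U^q$ with $\Psi=n^{3\kappa}(U^q+2^{-q})$.

Where $y\ge\theta$, the derivatives of $\langle BM\rangle$ in $g_1,g_2$ are $O(\theta^{-2})$. So (A.8) and $q\le3\rho^2L^2$ give
$$q|\Gamma_{BM}(U)|\le C\rho^2\Big(\frac1{\sigma\theta^2}+\frac1\theta\Big)\le\frac{C\sigma}{C_2}\le\frac\sigma8.$$
Also, $1/L=o(\sigma)$, and $\operatorname{Re}D_B\ge\sigma$ wherever $U>0$. Taking real parts in Lemma A.3 and dividing by $\sigma$ gives
$$\mathbb EU^q\le\tfrac18\mathbb EU^{q-1}+o(1)\big(\mathbb EU^q+2^{-q}+n^{-\beta}\big).$$
Since $U^{q-1}\le2U^q+2^{1-q}$, we obtain $\mathbb EU^q\le2^{-q}+n^{-\beta}$. Now $U=1$ when $y\ge2\theta$ and $\operatorname{Re}D_B\ge2\sigma$. Apply this bound to $\pm B$ and $\pm\mathrm iB$. ■

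The next lemma is deterministic.

**Lemma A.5.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Suppose that $n\ge1/\delta$, $\eta\le\delta$, $\langle\mathbf A^2\rangle\le\delta$, $y\ge\sqrt\eta/4$, and $|D_{P_\nu}|\le\delta\min\{1,y\}$ for $\nu=1,2$. Then $|g_2-g_\infty(E)|\le\varepsilon$.*

**Proof of Lemma A.5.** For $E>0$ and $\operatorname{Im}\gamma\ge0$, put $\varphi_\gamma(\tau):=\gamma\tau/(E+\gamma\tau)$. Consider the system
$$E\gamma+1=c\int\varphi_\gamma\,dH,\qquad c\int|\varphi_\gamma|^2dH\le1.\tag{A.9}$$

*Uniqueness.* Zero is not a solution. If $\gamma\ne\widetilde\gamma$ are solutions, dividing each equation by its unknown and subtracting gives $c\int\varphi_\gamma\varphi_{\widetilde\gamma}\,dH=1$. Then $\int|\varphi_\gamma-\overline{\varphi_{\widetilde\gamma}}|^2dH=0$, so $\gamma=\overline{\widetilde\gamma}$. As both lie in the closed upper half-plane, they are equal, a contradiction.

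*Existence.* Equation (3.1) reads $-1/g_\infty=w-c\int\tau(w+\tau g_\infty)^{-1}dH$. Its imaginary part gives $c\int|\tau g_\infty/(w+\tau g_\infty)|^2dH\le1$. Let $\eta\downarrow0$. Fatou's lemma and uniform integrability show that $g_\infty(E)$ solves (A.9). In particular $g_\infty(E)\ne0$, so $d^{\rm o}(x)=|g_\infty(\sqrt x)|^{-2}$ is finite, positive and continuous.

*Stability.* Suppose the lemma fails along a sequence with $\delta\to0$, and assume that $E$ converges. Write $y_\nu:=\operatorname{Im}g_\nu$ and $N_{\nu\nu'}:=\|M_{\nu\nu'}\|_F^2/n$ for the blocks of $M$. The identity $\operatorname{Im}M=M(\eta J+y_2P_1+y_1P_2)M^*$ and (A.4) give
$$(1+o(1))y_1\ge y_2N_{11}+y_1N_{12},\qquad(1+o(1))y_2\ge y_1N_{22}.$$
Thus all $N_{\nu\nu'}$ are bounded, and $N_{11}N_{22}\le1+o(1)$. Pass to a subsequence along which these numbers converge and $g_\nu\to\gamma_\nu$. Then $|\gamma_2|^2\le\lim N_{22}$.

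The diagonal blocks of $M^{-1}M=I$ read
$$(wJ_1+g_2)M_{11}=-I+A'M_{21},\qquad(w+g_1)M_{22}=-I+AM_{12}.$$
The products involving $A$ have trace norm $o(n)$. Taking the trace of the second identity gives $(E+\gamma_1)\gamma_2=-1$.

Let $\mu_l$ be the diagonal entries of $M_{11}$ in an orthonormal eigenbasis of $J_1$, with eigenvalues $1/\tau_l$. The first identity gives
$$n^{-1}\sum_l|(w/\tau_l+g_2)\mu_l+1|\to0,\qquad\text{while}\qquad n^{-1}\sum_l|\mu_l|^2\le N_{11}.$$
So the empirical laws of $(\tau_l,\mu_l)$ are tight. Under any limit law, $\tau\sim H$ and $\mu=-\tau/(E+\gamma_2\tau)$. Uniform integrability and Fatou's lemma give
$$\gamma_1=-c\int\frac{\tau\,dH}{E+\gamma_2\tau},\qquad c\int\frac{\tau^2dH}{|E+\gamma_2\tau|^2}\le\lim N_{11}.$$
Therefore $\gamma_2$ solves (A.9), and $\gamma_2=g_\infty(E)$. This is a contradiction. ■

**Lemma A.6.** *Let $a<b$, and let $y_0:[a,b]\to[c_0,C_0]\subset(0,\infty)$ be nonrandom. There are $c_1,\rho_0>0$ such that, for each fixed $\rho\in(0,\rho_0]$ and $\eta:=\sqrt{\log n}/(\rho n)$,*
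$$\mathbb P\big(|y(E+\mathrm i\nu\eta)-y_0(E)|\le c_1\rho\ \text{ for all }E\in[a,b],\ \nu\in\{\tfrac12,1,2\}\big)\to0.$$

**Proof of Lemma A.6.** Take $\ell_n:=\log^{1/4}n$ and $\theta:=\min\{1,c_0/4\}$. Constants denoted by $C$ do not depend on $\rho$ or on $c_1\le1$.

*Step 1: test functions.* Choose $\mathcal N:=\lceil n^{1/10}\rceil$ equally spaced points $E_x\in[a,b]$, and put $w_x:=E_x+\mathrm i\eta$. For $\alpha=(x,\nu)$, let $t_\alpha:=y(E_x+\mathrm i\nu\eta)-y_0(E_x)$, and abbreviate $t_x:=t_{(x,1)}$. Set $\epsilon:=c_1\rho$, $\mu:=\epsilon^{-1}\log n$ and $\delta:=10^{-3}$. With $\chi$ as in Lemma A.4, define
$$\Theta:=\Big[1-\chi\Big(n^{-2}\sum_\alpha\cosh(\mu t_\alpha)\Big)\Big]\mathbb 1_{\{\langle\mathbf A^2\rangle\le\rho\}},\qquad\Phi_x:=\Theta\,e^{\delta\mu t_x}.$$
We have $\Theta=1$ if $\langle\mathbf A^2\rangle\le\rho$ and all $|t_\alpha|\le\epsilon$. By (A.5), it suffices to prove that $\mathbb E\Theta\to0$.

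On the support of $\Theta$, all $|t_\alpha|\le3\epsilon$. Hence, for small $\rho$, we have there
$$2\theta\le y(E_x+\mathrm i\nu\eta)\le C,\qquad n^{-3\delta}\le e^{\delta\mu t_x}\le n^{3\delta},\qquad\sum_\alpha|\partial\Theta/\partial t_\alpha|\le C\mu.$$

At the point $w_x$, define
$$Q_x:=-(w_xP_1J^2+g_2P_1J)M=P_1J-P_1J\mathbf AM,\qquad D^*_x:=-w_xD_{P_1J^2}-g_2D_{P_1J},$$
and write $\Gamma_x:=\Gamma_{Q_x}$. By (A.3), (A.7) and Lemma A.2(ii), Lemma A.3 applies to $\Phi_x$ and to $g_2\Phi_x$, with $\Psi=n^{6\kappa+3\delta}$. Together with (A.8), this gives
$$\mathbb E[D_x^*\Phi_x]=\mathbb E\,\Gamma_x(\Phi_x)+O\big(L^{-1}\mathbb E[(1+|g_2|)\Phi_x]+n^{-1/50+3\delta}\big).\tag{A.10}$$

Let $B_0:=P_1J\min\{\mathbf A^2,I\}JP_1$, with the minimum defined spectrally. Apply Lemma A.4, with $10\rho$ in place of $\rho$, to the matrices $P_1,P_2,P_1J,P_1J^2$ and $B_0$. Outside an event of probability $O(\mathcal Nn^{-100})$, these five residuals are at most $C\rho$ at every $w_x$, on the support of $\Theta$. The exceptional event is negligible in (A.10), where all terms are $O(n^{10})$. We discard it. On the support of $\Theta$ we then have
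$$|g_1|+|g_2|+\|M\|+\|\mathbf AM\|+\|Q_x\|\le C,\qquad|D_x^*|\le C\rho,$$
where we used $\mathbf AM=I+(w_xJ+\mathcal S)M$.

*Step 2: the diagonal term.* We show that, on the support of $\Theta$,
$$\operatorname{Re}\Gamma_x(t_x)\ge\frac{c_0}{40L^2}.\tag{A.11}$$
Drop the index $x$, and consider first the part $P_1J$ of $Q_x$. The quantity $-n^2\Gamma_{P_1J}$ is the derivative in the direction $G_{21}J_1$. This direction keeps the singular vectors of $Y_n/\sqrt n$ fixed and moves each singular value $s$ at speed
$$\frac s{s^2-w^2}=\frac1{2(s-w)}+O(1).$$
Put $\phi(s):=\eta|s-w|^{-2}$ and $r(s):=\eta^2|s-w|^{-2}\in(0,1]$. Then $y=n^{-1}\sum_l\phi(s_l)$ and $\phi'(s)=-2\eta(s-E)|s-w|^{-4}$. Moreover $|\phi'|\le\phi/\eta$, and $\phi,\phi'$ are $O(\eta)$ on $(-\infty,0]$. It follows that
$$L^2\operatorname{Re}\Gamma_{P_1J}(y)=\frac1n\sum_l\phi(s_l)\,r(s_l)\,(1-r(s_l))+O(\eta).$$
Replacing $\eta$ by $2\eta$ multiplies $\phi$ by $2/(1+3r)$. Replacing it by $\eta/2$ multiplies $\phi$ by $2/(4-3r)$. Also,
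$$\frac2{1+3r}+\frac2{4-3r}=\frac{10}{4+9r(1-r)}\ge\frac52-\frac{45}8\,r(1-r).$$
For small $\rho$, we conclude that
$$L^2\operatorname{Re}\Gamma_{P_1J}(y)\ge\tfrac8{45}\Big[\tfrac52y(E+\mathrm i\eta)-y(E+2\mathrm i\eta)-y(E+\mathrm i\eta/2)\Big]-O(\eta)\ge\frac{c_0}{20}.$$

Now let $Q:=P_1J\mathbf AM$ be the other part. The bounds on $\|M\|$ and $\|\mathbf AM\|$ imply $\mathbf AMM^*\mathbf A\preceq C\min\{\mathbf A^2,I\}$, as one sees by splitting the spectrum of $|\mathbf A|$ at $1$. Thus $QQ^*\preceq CB_0$, and
$$\|GQ\|_F^2\le\frac{Cn}\eta\operatorname{Im}\langle B_0G\rangle\le\frac{Cn}\eta\big(|D_{B_0}|+C\langle\mathbf A^2\rangle\big)\le\frac{Cn\rho}\eta.$$
By (A.2), $|\Gamma_Q(y)|\le C\sqrt\rho/L^2$. This proves (A.11) for small $\rho$.

*Step 3: the cutoff terms.* Fix $\alpha$, and let $\mathbf Z$ be the symmetrization of $\nabla t_\alpha$. By (A.2), $\sum_l\|\mathbf Z\psi_l\|^2\le Cn/(\eta L^2)$. The spectral expansion of $G(w_x)$ gives
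$$\sum_x|\Gamma_x(t_\alpha)|\le\frac C{n^2}\sum_l\|\mathbf Z\psi_l\|\sum_x\frac1{|s_l-w_x|}.$$
The inner sum is at most $\max_x|s_l-w_x|^{-1}+C\mathcal N^2$. Its squares therefore sum over $l$ to at most $C\mathcal Nn/\eta$. The Cauchy–Schwarz inequality yields
$$\sum_x|\Gamma_x(t_\alpha)|\le C\sqrt{\mathcal N}/L^2.\tag{A.12}$$

*Step 4: conclusion.* By the chain rule,
$$\Gamma_x(\Phi_x)=\delta\mu\,\Phi_x\Gamma_x(t_x)+e^{\delta\mu t_x}\sum_\alpha\frac{\partial\Theta}{\partial t_\alpha}\Gamma_x(t_\alpha).$$
Sum the real part of (A.10) over $x$. Using (A.11), (A.12) and $\mu/L^2=\rho/c_1$, we get
$$\Big(\frac{\delta c_0}{40c_1}-C\Big)\rho\sum_x\mathbb E\Phi_x=O\big(n^{3\delta}\sqrt{\mathcal N}+\mathcal Nn^{-1/50+3\delta}\big),$$
where we have fixed $c_1$ so small that the first bracket is positive. Since $\sum_x\Phi_x\ge\mathcal Nn^{-3\delta}\Theta$, we obtain $\mathbb E\Theta=O(n^{6\delta-1/50})\to0$. ■

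The function $\widetilde m_n$ is the boundary value of
$$\widetilde m_n(z):=\frac1p\sum_i\int\frac{k(u)\,du}{\lambda_i(1+hu)-z}=\int\frac{k(u)}{1+hu}\,m_n\Big(\frac z{1+hu}\Big)du.\tag{A.13}$$

**Lemma A.7.** *Let $\mathcal I\subset(0,\infty)$ be compact. There is a function $\omega$ with $\omega(0+)=0$ such that, for $x\in\mathcal I$, $\varepsilon\in(0,1)$ and all small $h$,*
$$|\widetilde m_n(x)-\widetilde m_n(x+\mathrm i\varepsilon h)|\le\omega(\varepsilon)\operatorname{Im}m_n(x+\mathrm ih).$$

**Proof of Lemma A.7.** The Stieltjes transform of $k$ is the Poisson integral of $\pi(\mathcal H_k+\mathrm ik)$. It is therefore uniformly continuous on the closed upper half-plane; let $\omega_0$ be its modulus of continuity.

Consider one summand in (A.13). If $|x-\lambda_i|\le2R\lambda_ih$, then $\lambda_i\asymp1$, and the summand changes by at most $C\omega_0(C\varepsilon)/h$. Otherwise $|x-\lambda_i|\ge h/C$, and $|\lambda_i(1+hu)-x|\ge|x-\lambda_i|/2$ for $|u|\le R$. The change is then at most $4\varepsilon h/(x-\lambda_i)^2$. In both cases it is at most
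$$C\big(\omega_0(C\varepsilon)+\varepsilon\big)\frac h{(x-\lambda_i)^2+h^2}.$$
Averaging over $i$ proves the lemma. ■

### A.4 Proof of Theorem 4.3

By (A.1) and the substitution $z=w^2$, it suffices to prove the corresponding bound for $|g_2(w)-g_\infty(w)|$. Take $\ell_n:=\min\{\sqrt{L_n},\log n\}$. Let $\delta$ be given by Lemma A.5, and let $\delta_1,\eta_1$ be small constants.

Let $\mathcal E_n$ be the event that $\langle\mathbf A^2\rangle\le\delta$ and that $|g_2-g_\infty|\le\varepsilon$ whenever $E\in[a,b]$ and $\eta_1/2\le\eta\le C$. By (A.5) and Section 3.2, $\mathbb P(\mathcal E_n)\to1$. It remains to treat $\eta<\eta_1/2$.

Put $w_q:=E+\mathrm i2^q\eta$ for $q=0,\dots,q_1$, where $2^{q_1}\eta\in(\eta_1/2,\eta_1]$. Define
$$\rho_q:=\max\{\delta_12^{-q/2},\ \log^{-6}n,\ (2^q\eta)^{1/2}\},\qquad\theta_q:=\rho_q^{1/3}.$$
Then $\rho_q\ge\rho_n(2^q\eta)$ for large $n$, and
$$\sum_q\theta_q\le C\big(\delta_1^{1/3}+\eta_1^{1/6}+1/\log n\big).$$
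Call $q$ *active* if $y(w_q)\ge2\theta_q$. By Lemma A.4, every active $q$ satisfies $|D_{P_\nu}(w_q)|\le C_1\theta_q^2$ for $\nu=1,2$, except with probability at most
$$16\sum_q\big(e^{-\delta_1^2L^22^q}+n^{-\beta-1}\big)\le Ce^{-\delta_1^2L^2}+n^{-\beta}.$$
Work outside this exceptional event and on $\mathcal E_n$. Let $q_*$ be the first active index, or $q_1$ if none is active.

We have $|\partial_\eta g_2|\le Cy/\eta$, and $y/\eta$ is decreasing in $\eta$. Hence $|g_2(w_{q+1})-g_2(w_q)|\le Cy(w_q)$. For small $\delta_1,\eta_1$, this gives
$$|g_2(w)-g_2(w_{q_*})|\le C\sum_q\theta_q\le\varepsilon.$$
If $q_*$ is active, Lemma A.5 gives $|g_2(w_{q_*})-g_\infty(E)|\le\varepsilon$. Otherwise $|g_2(w_{q_*})-g_\infty(w_{q_*})|\le\varepsilon$, by the definition of $\mathcal E_n$. For small $\eta_1$, uniform continuity of $g_\infty$ yields $|g_2(w)-g_\infty(w)|\le3\varepsilon$ in both cases. ■

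### A.5 Proof of Theorem 4.1

Apply Theorem 4.3 on a net of mesh $n^{-3}$, and use $|m_n'(z)|\le(\operatorname{Im}z)^{-2}$. For every compact $\mathcal I'\subset(0,\infty)$ and every $\varepsilon>0$, there is $C_\varepsilon$ such that, with probability tending to one,
$$|m_n(z)-m_F(z)|\le\varepsilon\quad\text{whenever }\operatorname{Re}z\in\mathcal I',\ \ C_\varepsilon\frac{\sqrt{\log n}}n\le\operatorname{Im}z\le1.\tag{A.14}$$

*Part (a).* Take for $\mathcal I'$ a compact neighborhood of $\mathcal I$. For large $n$, we have $\varepsilon h_n/2\ge C_\varepsilon\sqrt{\log n}/n$. On the event (A.14), formula (A.13) and Lemma A.7 give
$$|\widetilde m_n(x)-m_F(x)|\le C(\varepsilon+\omega(\varepsilon))+o(1),\tag{A.15}$$
uniformly in $x\in\mathcal I$ and $h\in[h_n,h_n']$. Let $\varepsilon\downarrow0$.

*Part (b).* Work along a subsequence with $nh\le C\sqrt{\log n}$. Choose $a<b$ such that $[a^2,b^2]$ is interior to a compact interval $I_0\subset\mathcal I$ on which $f>0$. Fix a small $\rho$, and let $\eta$ be as in Lemma A.6. Consider the points
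$$z=(E+\mathrm i\nu\eta)^2,\qquad E\in[a,b],\quad\nu\in\{\tfrac12,1,2\}.$$
They satisfy $\operatorname{Im}z\asymp\eta$. Constants denoted by $C$ do not depend on $\rho$.

Put $\Delta:=\widetilde m_n-m_F$, and let $u$ be either its real or its imaginary part. Suppose that $\sup_{I_0}|u|\le\varepsilon'$. The function $u$ is harmonic, continuous up to $I_0$, and bounded by $2/\operatorname{Im}\zeta$ at $\zeta$.

Use a half-disc of fixed radius with diameter in $I_0$. Seen from a point $\zeta$ near its center, its Poisson kernel at a point $\zeta'$ of the arc is $O(\operatorname{Im}\zeta\operatorname{Im}\zeta')$. Therefore $|u(\zeta)|\le\varepsilon'+C\operatorname{Im}\zeta$ near $[a^2,b^2]$. The interior gradient estimate gives
$$|\Delta'(\zeta)|\le C\varepsilon'/\operatorname{Im}\zeta+C.$$
By (A.13) and (A.14), there is a constant $\Lambda=\Lambda(\rho)>1$ such that, with probability tending to one, $|\Delta(\operatorname{Re}z+\mathrm i\Lambda\operatorname{Im}z)|\le\rho^2$ for all our points $z$. Choose $\varepsilon'$ with $C\varepsilon'\log\Lambda\le\rho^2$. Integrating $\Delta'$ vertically gives $|\Delta(z)|\le3\rho^2$.

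We next remove the kernel. Since $h/\eta\le C\rho$, we have $\lambda_ihR\le|\lambda_i-z|/2$ for small $\rho$. Expand (A.13) to second order. The first-order term vanishes because $k$ is symmetric, so
$$|\widetilde m_n(z)-m_n(z)|\le\frac Cp\sum_i\frac{\lambda_i^2h^2}{|\lambda_i-z|^3}\le C\rho^2\big(1+\operatorname{Im}m_n(z)\big).$$
For small $\rho$, this forces $\operatorname{Im}m_n(z)\le C$, and hence $|m_n(z)-m_F(z)|\le C\rho^2$. By (A.1),
$$|y(E+\mathrm i\nu\eta)-2\pi cEf(E^2)|\le C\rho^2\quad\text{for all }E,\nu.$$
Apply Lemma A.6 with $y_0(E):=2\pi cEf(E^2)$, taking $\rho$ so small that $C\rho^2\le c_1\rho$. The last display then has probability tending to zero. Therefore $\mathbb P(\sup_{I_0}|u|\le\varepsilon')\to0$ for both choices of $u$. ■

### A.6 Proof of Theorem 4.2

Suppose that $nh\to\infty$, and fix $\varepsilon>0$. Cover $\mathcal I$ by consecutive cells of length $h$. Call a cell *good* if $|m_n(z)-m_F(z)|\le\varepsilon$ whenever $\operatorname{Re}z$ is within $Ch$ of the cell and $\varepsilon h/2\le\operatorname{Im}z\le2h$. For a suitable $C$, (A.15) holds on every good cell.

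We have $|m_n'(z)|\le\operatorname{Im}m_n(z)/\operatorname{Im}z$. So a cell is good as soon as the bound holds with $\varepsilon/2$ on a net whose size depends on $\varepsilon$ but not on $n$. By Theorem 4.3 and Markov's inequality, the total length of the bad cells tends to zero in probability.

Let $\phi_n(x):=\pi^{-1}\operatorname{Im}m_n(x+\mathrm ih)$, and let $\mathcal I'$ be a compact interval in $(0,\infty)$ containing $\mathcal I$ in its interior. By Theorem 4.3, $\phi_n\to f$ in measure on $\mathcal I'$. By weak convergence, $\int_{\mathcal I'}\phi_n\to\int_{\mathcal I'}f$. Scheffé's lemma gives $\phi_n\to f$ in $L^1(\mathcal I')$. All three limits hold in probability.

An eigenvalue in a cell contributes at least $1/(4p)$ to the integral of $\phi_n$ over that cell. Hence the bad cells contain a vanishing fraction of the eigenvalues. Letting $\varepsilon\downarrow0$ proves (4.2).

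Conversely, suppose that $nh$ is bounded along a subsequence. Each $\lambda_i\in\mathcal I$ then satisfies
$$\widetilde f_n(\lambda_i)\ge\frac{k(0)}{p\lambda_ih}\ge c_2$$
for some $c_2>0$. The density $f$ is continuous and vanishes at $\max\mathsf{Supp}(F)$. So $f<c_2/2$ on an open neighborhood of that point contained in $\mathcal I$. This neighborhood has positive $F$-measure, and it therefore contains a nonvanishing fraction of the eigenvalues. Thus (4.2) fails. ■

### A.7 Proof of Corollary 4.1

For $c<1$, the support of $F$ is a compact subset of $(0,\infty)$. The denominator of $d^{\rm o}$ is bounded away from zero on compact subsets of $(0,\infty)$.

For (a), Theorem 4.2 shows that $\widetilde d_n(\lambda_i)-d^{\rm o}(\lambda_i)$ is small for all but a vanishing fraction of the indices. The reciprocals of the floored eigenvalues are bounded by $1/\tau$, so their differences tend to zero in mean square over $i$. Since $u_i'\Sigma_nu_i\le\overline T$, both normalized traces of $\widehat\Sigma_n^{-1}$ and $\widehat\Sigma_n^{-1}\Sigma_n\widehat\Sigma_n^{-1}$ agree asymptotically for the two estimators. They are bounded, and the former is bounded away from zero with probability tending to one. The claim follows.

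The first assertion of (b) follows from Theorem 4.1(a). If $\mathbb E\xi^4<\infty$, the extreme eigenvalues of $X_n'X_n/n$ converge to $(1\pm\sqrt c)^2$ (Bai and Yin, 1993). All $\lambda_i$ then lie in a fixed compact subset of $(0,\infty)$ with probability tending to one, which gives the second assertion. ■
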